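# Marginals of Binary Contagion Models: Equality Constraints and Generic Identification Without Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs are used in causal inference to describe outcomes that units in a network reach by influencing one another. The usual justification is that the units run a Gibbs sampler, which requires detailed balance. Segregated graphs describe the independences of such a model that survive when some causes are hidden.

In this paper, we drop detailed balance. We consider binary outcomes on a known connected network with degrees at most $d$. Each outcome flips at an arbitrary positive rate that depends on its neighborhood, and a static hidden variable affects the rates of a known set of units.

If the hidden variable has sufficiently many states, we show that the balance equations of the unconfounded units give all equality constraints on the observed equilibrium distribution. If in addition at least $5d+5$ units are unconfounded, this distribution generically determines their rates up to a time scale. The effect of holding a non-empty set of outcomes fixed is then generically identified if and only if the fixed units separate the responses from the confounded units.

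Without hidden variables, we show that on every such network with at least $25d^2(d+1)^2 2^{d+1}$ units, one equilibrium distribution generically determines the whole process up to a time scale. None of these results uses treatments, instruments, or repeated measurements.

## 1 Introduction

Infections, opinions and behaviors spread between units over time, but are often recorded only once. Lauritzen and Richardson [9] gave such data a causal reading. If the units update as a Gibbs sampler does, their equilibrium is a block of a chain graph, and the effect of fixing some outcomes is obtained by conditioning within the block.

A theory of hidden variables has been built on this reading. Shpitser [15] represented the conditional independences of a chain graph marginal by a segregated graph. Sherman and Shpitser [14] gave a complete identification algorithm when no hidden variable lies in a non-trivial block or is a parent of one. Teh, Sadeghi and Soo [16] allowed confounding between blocks, again with Gibbs dynamics inside each block.

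The Gibbs assumption is strong, since the update rules of different units must be conditionals of a single distribution. Ogburn, Shpitser and Lee [12] point out that contagion generally does not yield a chain graph, and study the approximation by simulation. Forré and Mooij [7] give an identification algorithm for cyclic structural models, which does not use the local structure of a Markov process inside a feedback loop.

In this paper, we ask what the marginal model is when the update rules are unrestricted, and which effects it identifies. We work with binary outcomes, a known connected network of degree at most $d$, and one static hidden variable. There are three main results.

1. If the hidden variable has enough states, the balance equations of the unconfounded units account for every equality constraint (Theorem 4.1). Evans [5] proved the corresponding statement for Bayesian networks and the nested Markov model.
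2. These equations generically determine the rates of a set of at least $5d+5$ unconfounded units, up to a common factor. It suffices that the set borders a confounded unit and the hidden variable has enough states, or that the set is connected and enough of the network lies outside it (Theorem 5.1).
3. With enough hidden states and at least $5d+5$ unconfounded units, a separation criterion is necessary and sufficient for generic identification of an effect (Theorem 6.1).

The idea of solving stationarity equations for the dynamics is not new. The closest work is by Dettmer, Nguyen and Berg [4], who recover fully observed asymmetric Ising models using expansions and numerical experiments. Null space methods appear for local Hamiltonians in [13], with the observation that one successful example implies generic success, and for open quantum systems in [2]. The balance equations of one component of a partly observed reaction network are used in [17]. Identification theorems are available for linear diffusions [3, 8]. We know of no earlier proof of generic identification for unrestricted local flip rates on all large networks of bounded degree, and no earlier completeness result for their marginals.

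Section 2 gives a motivating example, and Section 3 defines the model. Sections 4, 5 and 6 present the three results in order, and Section 7 concludes. The main text explains the arguments, and full proofs are in the supplementary material.

## 2 Motivating Example: Influence That Is Not Reciprocated

Consider two units with binary outcomes $Y_1,Y_2$. Unit 2 imitates unit 1: it flips at rate 2 when they disagree, and at rate 1 when they agree. Unit 1 does the opposite, flipping at rate 1 when they disagree and at rate 2 when they agree.

The equilibrium is uniform, so a chain graph analysis finds no interference. Yet if we hold $Y_1$ fixed, $Y_2$ agrees with it with probability $2/3$. Two units that ignore each other can have the same equilibrium and no effect. This pair can be placed on an edge of any network, so identification can only be expected outside an exceptional set of rates.

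Now let the rates be arbitrary, and let a hidden variable $U$ affect unit 1, as the child's health status does in the vaccination example of [15]. For each value of $U$, unit 2 flips up as often as it flips down. Its rate $c_2$ does not involve $U$, so the observed distribution satisfies
$$\mathbb E[c_2(Y_1,Y_2)(1-2Y_2)]=0 .$$
Unit 1 enters this equation only as an input. Something similar happens in the construction of a segregated graph, where a child of a hidden variable leaves its block and becomes a parent of it.

Here we have one equation in four unknown rates. A set of $r$ unconfounded units has $2^r-1$ such equations in at most $r2^{d+1}$ unknowns, which suggests that large sets are identified. Counting cannot prove this. The equations are degenerate at every Gibbs sampler, however large the network is.

## 3 Background and Preliminaries

Throughout, $\mathcal G$ is a connected undirected graph on a set $\mathbf V$ of $n$ units, with degrees at most $d$, where $d\ge2$. We write $\mathrm{nb}(i)$ for the neighbors of $i$, $\mathrm{cl}(i)=\mathrm{nb}(i)\cup\{i\}$, and $\mathrm{cl}(\mathbf A)=\bigcup_{i\in\mathbf A}\mathrm{cl}(i)$. Deleting the units in $\mathbf A$ gives the graph $\mathcal G-\mathbf A$.

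A state is a vector $y\in\{0,1\}^{\mathbf V}$, and $y^i$ is $y$ with coordinate $i$ flipped. Let $\mathcal F(\mathbf A)$ be the space of real functions of $y$ that depend only on $y_{\mathbf A}$. We write
$$f^i(y)=f(y^i),\qquad \nabla_if=f^i-f,\qquad \langle p,f\rangle=\sum_yp(y)f(y).$$

A *contagion process* assigns to each unit a strictly positive rate $c_i\in\mathcal F(\mathrm{cl}(i))$. It is the continuous time Markov chain with generator
$$L=\sum_{i\in\mathbf V}c_i\nabla_i ,$$
and is a continuous time Bayesian network in the sense of [11]. The chain is irreducible. Thus $Lf=0$ only for constant $f$, and there is a unique equilibrium $\pi$, which satisfies $\langle\pi,Lf\rangle=0$ for all $f$.

A hidden variable $U$ takes $\kappa$ values with positive probabilities $w_u$, and does not change over time. Units in a known set $\mathbf C$ are *confounded*: they have a separate rate function for each value of $U$. The *observed distribution* is
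$$p=\sum_uw_u\pi^u ,$$
where $\pi^u$ is the equilibrium given $U=u$. The *marginal model* is the set of all such $p$. Any treatments or covariates are held at a single value and suppressed.

A statement holds *generically* if it holds outside the zero set of a polynomial that does not vanish identically on the parameter space. The exceptions then have Lebesgue measure zero. We often use the fact that a matrix of rational functions attains its largest rank generically.

For $f\in\mathcal F(\mathbf A)$ we have $Lf=L_{\mathbf A}f$, where $L_{\mathbf A}=\sum_{i\in\mathbf A}c_i\nabla_i$. Define the *balance space*
$$\mathcal B(\mathbf A)=\{p\in\mathbb R^{\{0,1\}^{\mathbf V}}:\ \langle p,L_{\mathbf A}f\rangle=0\text{ for all }f\in\mathcal F(\mathbf A)\}.$$
It depends only on the rates in $\mathbf A$. Its orthogonal complement is $L\mathcal F(\mathbf A)$, which has dimension $2^{|\mathbf A|}-1$.

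**Lemma 3.1** *If no unit in $\mathbf R$ is confounded, the observed distribution lies in $\mathcal B(\mathbf R)$.*

Finally, treat the entries of the rate functions as indeterminates, and define
$$\chi_{\mathcal G}(x)=\det(xI-L)/x,\qquad D_{\mathcal G}=\chi_{\mathcal G}(0).$$
Both are homogeneous polynomials of degree $2^n-1$. The Markov chain tree theorem [1] gives $\pi(y)=D_y/D_{\mathcal G}$ and $D_{\mathcal G}=\sum_yD_y$. Here $D_y$ sums the product of transition rates over all spanning trees of the state space directed towards $y$.

## 4 A Balance Equation Representation of the Marginal Model

Let $\mathbf R=\mathbf V\setminus\mathbf C$. The *balance model* is the set of distributions that lie in $\mathcal B(\mathbf R)$ for some positive rates on $\mathbf R$. By Lemma 3.1 it contains the marginal model. We show that it misses no equality constraint. We first prove that the denominator of the equilibrium does not factor, and deduce that varying a single unit moves the equilibrium in every direction the other units allow.

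**Lemma 4.1** *For every connected $\mathcal G$, the polynomials $D_{\mathcal G}$ and $\chi_{\mathcal G}$ are irreducible over $\mathbb R$. Moreover, $D_{\mathcal G}$ involves rates of every unit.*

Factorization of spanning tree polynomials is understood when each transition has its own indeterminate [10]. Here exponentially many transitions share each indeterminate, and the polynomial does factor if the units are independent. The proof shows that connectivity ties all of those factors together.

**Lemma 4.2** *Fix a unit $b$ and generic rates for the other units. As the rates of $b$ vary, the equilibria span $\mathcal B(\mathbf V\setminus b)$.*

To see why, let $b$ leave state 0 only rarely. Each excursion starts a transient in the rest of the network. By irreducibility, this transient is not confined to any proper subspace.

**Theorem 4.1** *Suppose $\mathbf C\neq\emptyset$ and $\kappa\ge2^n$, and let $\mathbf R=\mathbf V\setminus\mathbf C$. For generic rates on $\mathbf R$, the observed distributions obtained by varying the other parameters contain a non-empty open subset of $\{p\in\mathcal B(\mathbf R):\sum_yp(y)=1\}$. Consequently, a polynomial vanishes on the marginal model if and only if it vanishes on the balance model.*

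In particular, as long as the network is connected, the edges among confounded units have no bearing on the equality constraints.

## 5 Recovering Rates From the Observed Distribution

For a set $\mathbf R$, let $\mathcal M(\mathbf R)$ be the space of operators $\sum_{i\in\mathbf R}\mu_i\nabla_i$, where $\mu_i\in\mathcal F(\mathrm{cl}(i))$ may take any sign. Its dimension is
$$m(\mathbf R)=\sum_{i\in\mathbf R}2^{|\mathrm{cl}(i)|}\le|\mathbf R|\,2^{d+1}.$$
The candidate rates for $p$ form the null space
$$\mathcal N_{\mathbf R}(p)=\{M\in\mathcal M(\mathbf R):\ \langle p,Mf\rangle=0\text{ for all }f\in\mathcal F(\mathbf R)\}.$$
This space is computed from the margin of $p$ on $\mathrm{cl}(\mathbf R)$. If $\mathbf R$ is unconfounded it contains $L_{\mathbf R}$. We want to show that it contains only multiples of $L_{\mathbf R}$.

Fix a unit $b\notin\mathbf R$ with a neighbor in $\mathbf R$. Let $\rho(M)$ be the rank of the bilinear form $(q,f)\mapsto\langle q,Mf\rangle$ on $\mathcal B(\mathbf V\setminus b)\times\mathcal F(\mathbf R)$. It counts the independent ways in which varying $b$ can refute the candidate $M$. We show that a false candidate has large $\rho(M)$, and then use this to shrink the null space one dimension at a time. Write $\nabla_{\mathbf S}=\prod_{i\in\mathbf S}\nabla_i$.

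**Lemma 5.1** *Let $A=\sum_{\mathbf S\subseteq\mathbf W}a_{\mathbf S}\nabla_{\mathbf S}$ map $\mathcal F(\mathbf W)$ to $\mathcal F(\mathbf V)$. Suppose each $a_{\mathbf S}$ lies in $\mathcal F(\mathbf J_{\mathbf S})$, where $\mathbf S\subseteq\mathbf J_{\mathbf S}$ and $|\mathbf J_{\mathbf S}|\le t$. If some $a_{\mathbf S}$ is non-zero, then $A$ has rank at least $2^{|\mathbf W|-t}$.*

**Lemma 5.2** *Suppose $|\mathbf R|\ge5d+5$. There is a non-empty open set of rates on $\mathbf V\setminus b$ with the following property. If $p\in\mathcal B(\mathbf V\setminus b)$ is a distribution, and $M\in\mathcal N_{\mathbf R}(p)$ is not a multiple of $L_{\mathbf R}$, then $\rho(M)\ge m(\mathbf R)$.*

**Lemma 5.3** *Take rates as in Lemma 5.2, and a family $\mathcal Q$ of distributions spanning $\mathcal B(\mathbf V\setminus b)$. Let $p\in\mathcal B(\mathbf V\setminus b)$ be a distribution with $\dim\mathcal N_{\mathbf R}(p)>1$. Then for some $q\in\mathcal Q$ and all small $t>0$,*
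$$\dim\mathcal N_{\mathbf R}((1-t)p+tq)<\dim\mathcal N_{\mathbf R}(p).$$

Such mixtures have two sources. One is an additional state of the hidden variable. The other is an additional unit elsewhere in the network, which acts as a hidden variable if it flips slowly enough. Either source yields one parameter value with a one-dimensional null space, and one value suffices for a generic statement.

**Theorem 5.1** *Let $\mathbf R$ be a set of at least $5d+5$ unconfounded units. Suppose that either*

*(a) some confounded unit has a neighbor in $\mathbf R$, and $\kappa\ge m(\mathbf R)$; or*

*(b) $\mathbf R$ is connected, and $\mathcal G-\mathrm{cl}(\mathbf R)$ has a component with at least $m(\mathbf R)$ units.*

*Then for generic parameters, $\mathcal N_{\mathbf R}(p)$ is spanned by $L_{\mathbf R}$. Thus the observed margin on $\mathrm{cl}(\mathbf R)$ determines the rates on $\mathbf R$ up to one positive factor.*

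The factor cannot be removed, since changing the unit of time does not change the equilibrium. The size of $\mathbf R$ must also grow linearly in $d$. If $|\mathbf R|\le d$ and some unit in $\mathbf R$ has degree $d$, counting equations gives $\dim\mathcal N_{\mathbf R}(p)>1$.

**Corollary 5.1** *Suppose $n\ge25d^2(d+1)^2 2^{d+1}$, with $\mathbf C$ and $\kappa$ arbitrary. Generically, $p$ determines the rates on each component of $\mathcal G-\mathbf C$ that has at least $5d+5$ units, up to one factor per component. In particular, if $\mathbf C=\emptyset$, a generic contagion process is determined by its equilibrium up to a time scale.*

For fixed $d$, these rates are found by solving $O(n)$ linear systems of bounded size.

**Corollary 5.2** *In the setting of Theorem 4.1, suppose $|\mathbf R|\ge5d+5$. Then the marginal model has codimension $2^{|\mathbf R|}-m(\mathbf R)$ in the probability simplex. Generically, $Y_i\perp\!\!\!\perp Y_{\mathbf V\setminus\mathrm{cl}(i)}\mid Y_{\mathrm{nb}(i)}$ fails for every $i\in\mathbf R$.*

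All of these independences hold in the corresponding hidden variable chain graph model. The proof shows that any one of them enlarges the null space. Thus chain graph marginals lie in the exceptional set of Theorem 5.1.

## 6 Causal Inference Under Contagion

Let $\mathbf T$ and $\mathbf O$ be disjoint non-empty sets of units. As in [9], the intervention $\mathrm{do}(y_{\mathbf T})$ holds the outcomes in $\mathbf T$ fixed and leaves all other update rules unchanged. We define $p(Y_{\mathbf O}\mid\mathrm{do}(y_{\mathbf T}))$ as the equilibrium distribution of $Y_{\mathbf O}$ in the resulting process, averaged over $U$. It is *identified at* a parameter value if every parameter value with the same observed distribution gives the same interventional distribution.

We say $\mathbf T$ *separates* $\mathbf O$ from $\mathbf C$ if no component of $\mathcal G-\mathbf T$ meets both sets.

**Theorem 6.1** *Suppose $\mathbf C\ne\emptyset$, $\kappa>2^n$, and at least $5d+5$ units are unconfounded.*

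*(i) If $\mathbf T$ separates $\mathbf O$ from $\mathbf C$, then $p(Y_{\mathbf O}\mid\mathrm{do}(y_{\mathbf T}))$ is identified at generic parameter values.*

*(ii) Otherwise, it fails to be identified at generic parameter values.*

For (i), we solve the balance equations for the rates and compute the equilibrium of the intervened process. This part needs only $\kappa\ge m(\mathbf V\setminus\mathbf C)$. It also rules out competing explanations with any other state space for $U$, since these obey Lemma 3.1 too.

For (ii), the observational and interventional equilibria are rational functions with different irreducible denominators. We can therefore reweight the hidden states so that only the second one changes. This part needs no bound on the number of unconfounded units.

If $\mathbf C=\emptyset$ and $n$ is as in Corollary 5.1, every effect is generically identified.

### 6.1 An Example on a Ring

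Consider a ring of 20 units in which units $16,\dots,20$ are confounded. Here $d=2$, and the 15 unconfounded units have 120 rates. These are generically determined up to scale once $\kappa\ge120$.

If $\kappa>2^{20}$, the marginal model has codimension $2^{15}-120$. The effect of fixing $Y_3$ and $Y_9$ on $Y_6$ is generically identified, while their effect on $Y_{12}$ is not. Neither is the effect of fixing $Y_3$ alone on any other unit.

On a ring with at least 137 units and no hidden variable, Theorem 5.1(b) applies. The margin on any 17 consecutive units generically determines the rates of the middle 15 up to scale.

## 7 Discussion and Conclusions

We have studied marginals of binary contagion processes without assuming that the units form a Gibbs sampler. The division between confounded and unconfounded units that underlies segregated graphs remains useful, with balance equations taking the place of conditional independences. Under our size conditions, these equations give all equality constraints, generically determine the unconfounded rates, and yield every generically identified effect of fixing outcomes.

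Our results concern the population distribution, which would be estimated from independent copies of the network. We give no bound on the conditioning of the linear systems, which degenerate near detailed balance. We assume that the network and the confounded set are known, and that units update at random times. Systematic scans, larger outcome spaces and inequality constraints are not treated.

---

# Supplementary Material

## 1 Proofs

**Lemma 3.1.**

*Proof:* For $f\in\mathcal F(\mathbf R)$ and every $u$, we have $\langle\pi^u,L_{\mathbf R}f\rangle=0$. The operator $L_{\mathbf R}$ does not depend on $u$, so we may average over $u$. □

**Lemma 4.1.**

*Proof:* Factors of a homogeneous polynomial are homogeneous, and $D_{\mathcal G}\ne0$. So a proper factorization of $\chi_{\mathcal G}$ gives one of $D_{\mathcal G}$ on setting $x=0$. It suffices to treat $D_{\mathcal G}$.

Substitute $c_i(y)=r_iy_i$ for every $i$, and write $r(\mathbf S)=\sum_{i\in\mathbf S}r_i$. Then $L$ becomes triangular, and
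$$D_{\mathcal G}\ \longmapsto\prod_{\emptyset\ne\mathbf S\subseteq\mathbf V}r(\mathbf S).\tag{1}$$
In particular, $D_{\mathcal G}$ involves rates of every unit.

We use induction on $n$. For $n=1$, $D_{\mathcal G}$ is linear. For $n=2$, the states form a 4-cycle, and each of the eight transitions has its own indeterminate. The polynomial has degree one in each of them. In a factorization, the factors therefore use disjoint sets of variables, and any two variables from different factors occur together in some monomial. Two transitions out of the same state never occur in one tree, and neither do a transition and its reverse. These two relations link all eight variables, so one factor is constant.

Let $n\ge3$, and let $F$ divide $D_{\mathcal G}$. Under (1), $F$ becomes a non-zero multiple of $\prod_{\mathbf S\in\mathcal S}r(\mathbf S)$, for a unique family $\mathcal S$ with $|\mathcal S|=\deg F$.

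Take $v$ with $\mathcal G-v$ connected, and first substitute only $c_v=r_vy_v$. Let $L^s$ be the generator on $\mathcal G-v$ with $y_v$ held at $s$, and let $D^s,\chi^s$ be its polynomials. The matrix $L$ is block triangular, with diagonal blocks $L^0$ and $L^1-r_vI$. Hence
$$D_{\mathcal G}\ \longmapsto\ D^0\cdot r_v\cdot\chi^1(r_v).$$
By induction the three factors are irreducible, so $F$ becomes a constant times a product of some of them. Completing the substitution shows that $\mathcal S$ is a union of some of the three classes
$$\mathcal A_v=\{\mathbf S\neq\emptyset:v\notin\mathbf S\},\qquad\{\{v\}\},\qquad\mathcal A'_v=\{\mathbf S:v\in\mathbf S,\ |\mathbf S|\ge2\}.$$

Apply this to two leaves $v,w$ of a spanning tree, and let $z$ be a third unit. The class $\mathcal A_w$ contains $\{z\}$, $\{v\}$ and $\{v,z\}$, so it meets all three classes for $v$. Thus $\mathcal S$ is empty or contains every non-empty set. So $F$ has degree $0$ or $2^n-1$. □

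**Lemma 4.2.**

*Proof:* The case $n=1$ is immediate. Let $\mathcal S$ be the span of the equilibria. It is contained in $\mathcal B(\mathbf V\setminus b)$, which has dimension $2^{n-1}+1$.

Let $L^s$ be the generator on $\mathcal G-b$ with $y_b=s$, and let the row vector $\nu$ be the equilibrium of $L^0$. Let $b$ flip from 0 to 1 at a constant rate $\alpha$, and back at a constant rate $\beta$. Split the equilibrium as $(\pi_0,\pi_1)$ according to $y_b$. Stationarity gives
$$\pi_1=\alpha\,\pi_0(\beta I-L^1)^{-1},\qquad \pi_0L^0=\alpha\pi_0-\beta\pi_1 .$$
As $\alpha\to0$, we get $(\pi_0,\pi_1)\to(\nu,0)$ and $\pi_1/\alpha\to\nu(\beta I-L^1)^{-1}$.

Subspaces are closed. So $(\nu,0)\in\mathcal S$, and the projection of $\mathcal S$ on the second half contains $\nu(\beta I-L^1)^{-1}$ for all $\beta>0$. Expanding in $1/\beta$, it contains every $\nu(L^1)^j$. If these vectors span the whole second half, that is, if $\nu$ is cyclic for $L^1$, then $\dim\mathcal S\ge2^{n-1}+1$ and we are done.

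Suppose first that $\mathcal G-b$ is connected, and work over the field of rational functions in the rates. The minimal polynomial of $\nu$ under $L^1$ divides $x\chi^1(x)$, where $\chi^1$ is irreducible by Lemma 4.1 and Gauss's lemma. It is divisible by $x$, because the entries of $\nu\, q(L^1)$ sum to $q(0)$ for any polynomial $q$. It is not equal to $x$. Indeed, $\nu L^1=\nu(L^1-L^0)$, and this is non-zero when $L^1-L^0=y_j\nabla_j$ for a neighbor $j$ of $b$. So the minimal polynomial is $x\chi^1(x)$, and $\nu$ is generically cyclic. This polynomial is squarefree, so $L^1$ also has distinct eigenvalues generically.

In general, this argument applies to each component of $\mathcal G-b$, since each contains a neighbor of $b$. Now $L^1$ is the Kronecker sum of the component generators, and $\nu$ is the tensor product of the component equilibria. So $\nu$ has a non-zero coefficient on every product of left eigenvectors. Multiplying the rates of each component by a suitable positive constant makes all sums of eigenvalues distinct, and then $\nu$ is cyclic. Cyclicity is a rank condition, so it holds generically. □

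**Theorem 4.1.**

*Proof:* For generic rates on $\mathbf R$, we can choose rates on $\mathbf C$ so that Lemma 4.2 applies to every $b\in\mathbf C$ at once. Let $L$ be the resulting generator.

Suppose $\phi$ is orthogonal to all equilibria obtained by varying the rates on $\mathbf C$. By Lemma 4.2, for each $b\in\mathbf C$ we have $\phi=Lf_b$ with $f_b\in\mathcal F(\mathbf V\setminus b)$. The functions $f_b$ differ by constants, so they all lie in $\mathcal F(\mathbf R)$. Hence $\phi\in L\mathcal F(\mathbf R)$, and these equilibria span $\mathcal B(\mathbf R)$.

Choose a basis among them. It has at most $2^n$ elements, so its mixtures with positive weights are observed distributions, after splitting hidden states if necessary. They form the required open set.

A polynomial vanishing on the marginal model therefore vanishes on $\{p\in\mathcal B(\mathbf R):\sum_yp(y)=1\}$ for generic rates. The space $\mathcal B(\mathbf R)$ has constant dimension, so it varies continuously with the rates, and the polynomial vanishes for all positive rates. The converse is Lemma 3.1. □

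**Lemma 5.1.**

*Proof:* Choose $\mathbf S$ maximal under inclusion with $a_{\mathbf S}\ne0$, and a state $y^*$ with $a_{\mathbf S}(y^*)\ne0$. Let $Q$ be the set of states agreeing with $y^*$ on $\mathbf J_{\mathbf S}$ and outside $\mathbf W$. Then $|Q|\ge2^{|\mathbf W|-t}$.

For $x\in Q$, let $f_x$ be the indicator that $y_{\mathbf W}$ equals $x_{\mathbf W}$ with the coordinates in $\mathbf S$ flipped. For $y\in Q$, the value $\nabla_{\mathbf S'}f_x(y)$ is zero unless $\mathbf S'\supseteq\mathbf S$. By maximality, $Af_x(y)=a_{\mathbf S}(y^*)\,\mathbb I(x=y)$ for $x,y\in Q$. So $A$ has rank at least $|Q|$. □

**Lemma 5.2.**

*Proof:* Let $k\in\mathbf R$ be a neighbor of $b$. Put
$$\mathbf W=\mathbf R\setminus k,\qquad\mathbf X=\mathrm{nb}(k)\setminus(\mathbf R\cup\{b\}),\qquad\sigma=(-1)^{y_k}.$$
Since $2^{d+2}\ge5d+5$ for $d\ge2$, and $2^r/r$ is non-decreasing in $r$,
$$m(\mathbf R)\le|\mathbf R|\,2^{d+1}\le2^{|\mathbf W|-(3d+1)}.\tag{2}$$
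We first prove the property at the rates $c^*$ given by
$$c^*_k=1+y_b,\qquad c^*_l=1+\sigma/2\ \ (l\in\mathbf X),\qquad c^*_j=1\ \text{ otherwise}.$$
With $\Lambda=\sum_{j\ne k}\nabla_j$ and $\Lambda_{\mathbf X}=\sum_{l\in\mathbf X}\nabla_l$, every $g\in\mathcal F(\mathbf V\setminus b)$ has
$$Lg=\Lambda g+\tfrac{\sigma}{2}\Lambda_{\mathbf X}g+(1+y_b)\nabla_kg .$$

Let $p\in\mathcal B(\mathbf V\setminus b)$ be a distribution, and let $M\in\mathcal N_{\mathbf R}(p)$ have $\rho(M)<m(\mathbf R)$. We show that $M$ is a multiple of $L_{\mathbf R}$.

*Step 1: a vanishing principle.* The space
$$\mathcal E=\{f\in\mathcal F(\mathbf R):Mf=Lg\text{ for some }g\in\mathcal F(\mathbf V\setminus b)\}$$
has codimension $\rho(M)$ in $\mathcal F(\mathbf R)$. Write any function as $f=f^++\sigma f^-$, with $f^\pm$ free of $y_k$. Consider a map
$$f\mapsto\sum_{\mathbf S\subseteq\mathbf W}\big(a_{\mathbf S}\nabla_{\mathbf S}f^++a'_{\mathbf S}\nabla_{\mathbf S}f^-\big)$$
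whose coefficients satisfy the condition of Lemma 5.1 with $t=3d+1$. If it vanishes on $\mathcal E$, its rank is less than $m(\mathbf R)$. Applying (2) and Lemma 5.1 to $f^+$ and $f^-$ separately, all its coefficients are zero.

*Step 2: the dependence of $M$ on $y_b$.* Write $M=M_0+y_bE$, where $M_0=\sum_j\mu_j\nabla_j$ and $E=\sum_je_j\nabla_j$ have coefficients free of $y_b$. Since $\nabla_kf=-2\sigma f^-$,
$$(M_0f)^\pm=\sum_{j\in\mathbf W}\big(\mu_j^\pm\nabla_jf^++\mu_j^\mp\nabla_jf^-\big)-2\mu_k^\mp f^- ,$$
and likewise for $E$. The equation $Mf=Lg$ becomes
$$(Ef)^+=0,\qquad(Ef)^-=-2g^-,\tag{3}$$
$$(M_0f)^-=(\Lambda-2)g^-+\tfrac12\Lambda_{\mathbf X}g^+,\qquad(M_0f)^+=\Lambda g^++\tfrac12\Lambda_{\mathbf X}g^-.\tag{4}$$
Step 1 applied to $(Ef)^+$ gives $e_j=0$ for $j\in\mathbf W$, and $e_k^-=0$. So $E=h\nabla_k$ with $h\in\mathcal F(\mathrm{nb}(k)\setminus b)$, and (3) gives $g^-=hf^-$.

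*Step 3: eliminating $g$.* Define
$$Pf=(M_0f)^--(\Lambda-2)(hf^-),\qquad Qf=(M_0f)^+-\tfrac12(\Lambda_{\mathbf X}h)f^- .$$
For $f\in\mathcal E$, (4) gives $2Pf=\Lambda_{\mathbf X}g^+$ and $Qf=\Lambda g^+$. The operators $\Lambda$ and $\Lambda_{\mathbf X}$ commute, so $2\Lambda P-\Lambda_{\mathbf X}Q$ vanishes on $\mathcal E$.

We expand it using $\nabla_l(af)=a^l\nabla_lf+(\nabla_la)f$ and $\nabla_l^2=-2\nabla_l$. First,
$$Pf=\sum_{j\in\mathbf W}\mu_j^-\nabla_jf^++\sum_{j\in\mathbf W}(\mu_j^+-h^j)\nabla_jf^-+(2h-\Lambda h-2\mu_k^+)f^- .$$
Thus $2\Lambda P-\Lambda_{\mathbf X}Q$ contains only terms $\nabla_{\mathbf S}$ with $|\mathbf S|\le2$. Their coefficients depend only on $\mathrm{cl}(\mathbf S)\cup(\mathrm{nb}(k)\setminus b)$, which has at most $3d+1$ elements. By Step 1, all these coefficients vanish.

*Step 4: reading off the coefficients.* Let $a_j$ denote either the family $\mu_j^-$ or the family $\mu_j^+-h^j$. For distinct $j,l\in\mathbf W$, the coefficient of $\nabla_j\nabla_l$ is $2(a_j^l+a_l^j)$. Flipping both $j$ and $l$ gives $a_j^j=-a_l^l$. Applying this to the three pairs among any three units gives $a_j=0$.

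So $\mu_j=h^j$, and hence $h\in\mathcal F(\mathrm{cl}(j))$, for every $j\in\mathbf W$. A coordinate belongs to at most $d+1$ of the sets $\mathrm{cl}(j)$, and $|\mathbf W|>d+1$. Therefore $h$ is constant. We are left with
$$Pf=2(h-\mu_k^+)f^-,\qquad\Lambda_{\mathbf X}Qf=-2(\Lambda_{\mathbf X}\mu_k^-)f^- .$$
The coefficient of $\nabla_jf^-$ in $2\Lambda P-\Lambda_{\mathbf X}Q$ now gives $\mu_k^+=h$. The coefficient of $f^-$ then gives $\Lambda_{\mathbf X}\mu_k^-=0$. So $\phi=\mu_k^-$ is free of $y_{\mathbf X}$, and
$$M=hL_{\mathbf R}+\sigma\phi\nabla_k,\qquad\phi\in\mathcal F(\mathbf W).$$

Both $M$ and $L_{\mathbf R}$ lie in $\mathcal N_{\mathbf R}(p)$. Taking $f=\sigma\phi$ gives $\langle p,\phi^2\rangle=0$. The units in $\mathbf W$ flip at rate 1, so their balance equations make the margin of $p$ on $\mathbf W$ uniform. Hence $\phi=0$, as required.

*Step 5: openness.* Suppose the property fails along rates tending to $c^*$, with witnesses $p_s$ and $M_s$. Adding a multiple of $L_{\mathbf R}$ does not change $\rho$. So we may take $M_s$ to be a unit vector orthogonal to $L_{\mathbf R}$, for a fixed inner product on $\mathcal M(\mathbf R)$. Pass to a convergent subsequence. We have
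$$\rho(M)=\dim\big(L\mathcal F(\mathbf V\setminus b)+M\mathcal F(\mathbf R)\big)-(2^{n-1}-1),$$
which is lower semicontinuous in the rates and $M$. The limit therefore violates the property at $c^*$, a contradiction. □

**Lemma 5.3.**

*Proof:* We use a standard perturbation argument for spaces of matrices, as in [6]. Let $A_p$ send $M\in\mathcal M(\mathbf R)$ to the functional $f\mapsto\langle p,Mf\rangle$ on $\mathcal F(\mathbf R)$. It is linear in $p$, and its kernel is $\mathcal N_{\mathbf R}(p)$.

Take $M$ in this kernel, not a multiple of $L_{\mathbf R}$. The vectors $A_qM$, for $q\in\mathcal Q$, span a space of dimension $\rho(M)\ge m(\mathbf R)>\operatorname{rank}A_p$. So some $A_qM$ lies outside the image of $A_p$.

Let $A_pM_1,\dots,A_pM_s$ be a basis of this image, and put $p_t=(1-t)p+tq$. For small $t>0$, the vectors $A_{p_t}M_1,\dots,A_{p_t}M_s$ and $t^{-1}A_{p_t}M=A_qM$ are linearly independent. So $A_{p_t}$ has larger rank than $A_p$. □

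**Theorem 5.1.**

*Proof:* The matrix $A_p$ is a rational function of the parameters, and its kernel always contains $L_{\mathbf R}$. It suffices to find one parameter value at which the kernel has dimension one. The final assertion then follows from Lemma 3.1. Write $m=m(\mathbf R)$.

(a) Let $b\in\mathbf C$ have a neighbor in $\mathbf R$, and let only the rates of $b$ vary with $U$. Choose the other rates in the open set of Lemma 5.2, and generic for Lemma 4.2. Start from any equilibrium, whose null space has dimension at most $m$, and apply Lemma 5.3 at most $m-1$ times. This gives a mixture of at most $m$ equilibria with a one-dimensional null space. Splitting hidden states gives exactly $\kappa$ of them.

(b) Let $\mathbf A=\mathrm{cl}(\mathbf R)$, and let $\mathcal H_0$ be the connected subgraph induced on $\mathbf A$. The large component of $\mathcal G-\mathbf A$ contains a unit $v_1$ adjacent to some $b\in\mathbf A\setminus\mathbf R$. Continue with distinct units $v_2,\dots,v_m$ of this component, each joined by a chosen edge to an earlier $v_j$. Let $\mathcal H_j$ consist of $\mathcal H_0$ and the units $v_1,\dots,v_j$ with their chosen edges, where the edge of $v_1$ goes to $b$.

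Every process on $\mathcal H_j$ extends to $\mathcal G$ with the same margin on $\mathbf A$. We let the rates ignore $U$ and the missing edges, and let the remaining units flip at rate 1.

Apply Lemma 5.2 to $\mathcal H_0$, $\mathbf R$ and $b$. Fix rates on $\mathbf A\setminus b$ in the resulting open set, and generic enough for the finitely many generic statements below. Let $\mathcal B_0$ be the balance space of $\mathbf A\setminus b$ in $\mathcal H_0$. The $\mathbf A$-margin of every equilibrium on $\mathcal H_j$ lies in $\mathcal B_0$.

*Claim.* Let $z$ be the unit to which $v_{j+1}$ is attached. For generic rates of $b,v_1,\dots,v_j$, varying the rates of $z$ alone gives equilibria on $\mathcal H_j$ whose $\mathbf A$-margins span $\mathcal B_0$.

For $j=0$ this is Lemma 4.2. For $j\ge1$, $z$ is one of $v_1,\dots,v_j$. Let $\phi\in\mathcal F(\mathbf A)$ be orthogonal to all these equilibria. By Lemma 4.2, $\phi=Lg$ with $g$ free of $y_z$.

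Suppose $g$ is free of $y_v$ for some $v\in\{v_1,\dots,v_j\}$. Since $Lg$ is also free of $y_v$, comparing $y_v=1$ with $y_v=0$ gives
$$\sum_{l}\delta_l\nabla_lg=0 .$$
Here $l$ ranges over the neighbors of $v$ in $\mathcal H_j$, and $\delta_l$ is the difference between the rates of $l$ at the two values of $y_v$. Every function free of these neighbors is a solution. When all $\delta_l$ are positive there are no others, by the maximum principle, so there are no others generically.

Propagating from $z$ along the tree, $g$ is free of $v_1,\dots,v_j$ and $b$. Hence $\phi\in L\mathcal F(\mathbf A\setminus b)$, which proves the claim.

Let $k_j$ be the smallest dimension of $\mathcal N_{\mathbf R}$ among equilibria on $\mathcal H_j$, as the rates of $b,v_1,\dots,v_j$ vary. Suppose $k_j>1$. Choose generic rates, which attain $k_j$ and satisfy the claim, and let $p$ be the $\mathbf A$-margin of their equilibrium. By Lemma 5.3, other rates for $z$ give a margin $q$ such that $(1-t)p+tq$ has a smaller null space, for some $t\in(0,1)$.

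On $\mathcal H_{j+1}$, let $v_{j+1}$ flip up at rate $\varepsilon t$ and down at rate $\varepsilon(1-t)$. Let $z$ use its first rates when $y_{v_{j+1}}=0$, and its second rates otherwise. The two halves of the equilibrium have masses $1-t$ and $t$. As $\varepsilon\to0$, any limit of either half is stationary for the corresponding process on $\mathcal H_j$. So the $\mathbf A$-margin tends to $(1-t)p+tq$.

By lower semicontinuity of rank, $k_{j+1}<k_j$. Since $k_0\le m$, we have $k_j=1$ for some $j<m$. □

**Corollary 5.1.**

*Proof:* Let $r=5d+5$. Each edge of the component lies in a connected subset $\mathbf R$ of the component with $r$ units. The graph $\mathcal G-\mathrm{cl}(\mathbf R)$ has at most $rd(d-1)$ components. Its number of units is at least
$$r^2d^22^{d+1}-r(d+1)\ \ge\ rd(d-1)\cdot r2^{d+1}.$$
So one of its components has at least $m(\mathbf R)$ units, and Theorem 5.1(b) applies. Any competing rates are therefore proportional to the true ones, with the same factor at both ends of every edge. □

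**Corollary 5.2.**

*Proof:* Let $Z$ be the set of pairs consisting of positive rates on $\mathbf R$ and a vector $p\in\mathcal B(\mathbf R)$ of total mass one. It is a connected analytic manifold of dimension $m(\mathbf R)+2^n-2^{|\mathbf R|}$. By Theorem 4.1, the pairs arising from the model form a semialgebraic subset of full dimension. This subset is invariant under scaling of the rates.

By (2), $m(\mathbf R)\le2^n\le\kappa$, so Theorem 5.1(a) applies. Hence $\dim\mathcal N_{\mathbf R}(p)=1$ at some point of $Z$, and therefore on a dense open subset. There the projection to $p$ has one-dimensional fibers. So the marginal model has dimension $\dim Z-1$, which gives the stated codimension.

If the independence holds at $i\in\mathbf R$, put $\mu_i=1/p(y_i\mid y_{\mathrm{nb}(i)})$. Then $p\mu_i$ is free of $y_i$, so $\mu_i\nabla_i\in\mathcal N_{\mathbf R}(p)$. This operator is not a multiple of $L_{\mathbf R}$, so Theorem 5.1(a) excludes it generically. □

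**Theorem 6.1.**

*Proof:* Let $\mathbf R=\mathbf V\setminus\mathbf C$. Given $U$, the components of $\mathcal G-\mathbf T$ evolve independently under the intervention.

(i) The components that meet $\mathbf O$ lie in $\mathbf R$. So the interventional distribution is a function of the rates on $\mathbf R$, and does not change when they are multiplied by a constant. By (2) and the connectivity of $\mathcal G$, Theorem 5.1(a) applies.

(ii) Let $\mathcal W$ be a component of $\mathcal G-\mathbf T$ containing a unit $o\in\mathbf O$ and a confounded unit. For a single value of $U$, let $\psi$ be the probability that $Y_o=1$ under the intervention. The rates on $\mathcal W$ with $y_{\mathbf T}$ substituted are distinct indeterminates. So $\psi=N/D_{\mathcal W}$, where $N$ is homogeneous of the same degree as $D_{\mathcal W}$. The function $\psi$ is not constant, as we see by letting $o$ ignore its neighbors. Hence $D_{\mathcal W}$ does not divide $N$.

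Let $\mathbb K$ be the field of rational functions in the rates on $\mathbf R$. We claim that $\psi$ is not a $\mathbb K$-linear combination of the functions $\pi(y)=D_y/D_{\mathcal G}$. Otherwise, clearing denominators gives
$$q\,N\,D_{\mathcal G}=D_{\mathcal W}\sum_yq_yD_y ,$$
with $q\ne0$ and the $q_y$ polynomials in the rates on $\mathbf R$. By Lemma 4.1, $D_{\mathcal W}$ is prime. It does not divide $q$, since it involves the rates of a confounded unit. It does not divide $D_{\mathcal G}$, which is irreducible and of larger degree because $\mathbf T\ne\emptyset$. As it does not divide $N$ either, we have a contradiction.

Let $s\le2^n$ be the dimension over $\mathbb K$ of the span of the functions $\pi(y)$. The matrix $(\pi^u(y))$, with rows indexed by $y$ and columns by $u$, always has rank at most $s$. Append the row $(\psi^u)$. The rows now include $s+1$ linearly independent functions of the rates on $\mathbf C$, evaluated at $\kappa\ge s+1$ freely chosen points. So the enlarged matrix generically has rank $s+1$.

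At a generic parameter value there is therefore $\delta\in\mathbb R^\kappa$ with
$$\sum_u\delta_u\pi^u=0,\qquad\sum_u\delta_u\psi^u\ne0 .$$
Summing the first equation over $y$ gives $\sum_u\delta_u=0$. For small $\varepsilon>0$, the weights $w+\varepsilon\delta$ are thus valid. They give the same observed distribution and a different value of $p(Y_o=1\mid\mathrm{do}(y_{\mathbf T}))$. □
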